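\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\Large\textbf{Efficient Estimation of Balanced Group Effects in Difference-in-Differences: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Balanced Group Average Treatment Effect on the Treated (BGATT) compares groups in a Difference-in-Differences design at a common covariate distribution. The main theorem of Bearth, van 't Hoff and Johansen (2026) states that its cross-fitted estimator is asymptotically linear, normal and semiparametrically efficient. We obtain all three conclusions from one four-term decomposition of the score. For efficiency, we combine the propensities of a perturbed distribution with the regressions of the original one. This gives the change in the estimand exactly, so no nuisance function is differentiated and no remainder arises. We use only conditions from the original statement and proof, and we dispense with two of them.
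\end{abstract}

\section{Introduction}

Two groups can have different average treatment effects merely because their members have different characteristics. For Difference-in-Differences (DiD) designs, Bearth, van 't Hoff and Johansen (2026), henceforth BHJ, remove this channel by averaging each group's conditional effect over one reference distribution. Inference on the resulting parameter rests on their Theorem~2, which in turn uses the influence function in their Theorem~1.\footnote{Numbering and comments refer to the June 2026 version of BHJ. We have not examined the proofs in the revision dated December 2026.}

The argument in BHJ consists of two long calculations. The first treats the data as discrete, differentiates the outcome regressions and conditional mass functions, and recombines six terms with Bayes' rule. The second computes the remainder of a von Mises expansion. General theory allows one to skip the first calculation, but only after showing that the remainder is negligible along parametric submodels. That requires tracking how a nested regression moves with the distribution.

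Our first contribution is to write the score with one weight and one residual. Its error then splits into four terms, whose means can be read off by conditioning (Proposition~\ref{prop:dec}). This is the only substantive calculation in the proof.

Our second contribution, and the main simplification, is to deduce efficiency from that proposition without studying perturbed regressions at all. A score built from the propensities of $Q$ and the regressions of $P$ is unbiased under both distributions. Subtracting the two moment equations gives the difference quotient of the estimand in closed form. The argument is the same for discrete and continuous data, and the derivative exists under a first moment alone.

One qualification is necessary. The proof in BHJ (their Appendix~B) assumes that the fitted denominators stay away from zero and that the fitted score is consistent, but their theorem does not list these conditions. We list them, and Appendix~\ref{app:ex} shows that the printed statement is false without them. Conversely, we need neither their stability assumption nor their rate condition on the outcome regression for treated units.

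Section~\ref{sec:lit} discusses earlier work. Sections~\ref{sec:setup} and~\ref{sec:dec} define the estimand and decompose the score. Section~\ref{sec:main} states the two theorems, Section~\ref{sec:stag} treats staggered adoption, and Section~\ref{sec:concl} concludes. Proofs not given in the text are in Appendix~\ref{app:proofs}.

\section{Literature Review}\label{sec:lit}

We draw on work on doubly robust estimation, on nested regressions, and on pathwise differentiability.

The estimand, its identification, the influence function, the estimator and the product form of the bias are all due to BHJ. They build on the doubly robust DiD scores of Sant'Anna and Zhao (2020) and Chang (2020), and on the balanced effects of Bearth and Lechner (2024). Writing a score as a plug-in term plus a weighted residual goes back to Robins, Rotnitzky and Zhao (1994). Our treatment of cross-fitting is the standard one (Schick, 1986; Chernozhukov et al., 2018; Kennedy, 2024).

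Chernozhukov, Newey, Singh and Syrgkanis (2026) give a bias formula and a limit theory for general nested regressions. Their conditions include bounded conditional variances and rate conditions linking adjacent levels of the nesting. Applied directly to the BGATT, the latter restrict the product of the errors in the group propensity and the outcome regression. BHJ make no such restriction, so this application does not recover their theorem.

Several general methods establish pathwise differentiability. Luedtke (2024) applies a chain rule to differentiable building blocks. Chen, Kennedy and Balakrishnan (2026) start from Neyman orthogonality and assume that the target and the nuisances are differentiable along submodels. The shortest earlier route known to us starts from a von Mises expansion and checks that its remainder has derivative zero along submodels (Kennedy, Balakrishnan and Wasserman, 2023; Kennedy, 2024). For the BGATT, each of these methods calls for control of the perturbed regressions. Our proof does not even use their continuity.

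The closest precedent for our efficiency argument is the proof of Proposition~1 in Rotnitzky, Smucler and Robins (2021). They vary one nuisance at a time in a variation-independent parameterization, use exact unbiasedness along each coordinate, and add the partial derivatives. Exact identities for differences of linear parameters also appear in van der Laan (1994). We use exact unbiasedness as well, but mix the nuisances of two distributions inside the score. This removes the need for a parameterization or a chain rule.

\section{Setup and Definition of BGATT}\label{sec:setup}

\subsection{Notation and assumptions}

The data are $n$ independent draws of $O=(Y_0,Y_1,D,Z,X)$ from a distribution $P$. Treatment $D$ and group $Z$ are binary, and the balancing covariates $W$ form a subvector of $X$. Potential outcomes are integrable, with $Y_0=Y_0(0)$ and $Y_1=Y_1(D)$. Fix a group $z$ and write
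\[
S=\mathbf 1\{Z=z\},\qquad \Delta Y=Y_1-Y_0,\qquad p=P(D=1).
\]
There are two propensities and two regressions:
\begin{equation}\label{eq:nuis}
\begin{aligned}
e(X)&=P(D=1\mid S=1,X), & m(X)&=E[\Delta Y\mid D=0,S=1,X],\\
\pi(W)&=P(S=1\mid D=1,W),\quad & \tau(W)&=E[\Delta Y-m(X)\mid D=1,S=1,W].
\end{aligned}
\end{equation}
We usually suppress their arguments. In BHJ, $m$ is called $m_0$. By iterated expectations, $\tau$ is their $\Delta_m=E[m_1-m_0\mid D=1,Z=z,W]$, where $m_1$ is the analogue of $m$ for treated units.

The next two assumptions collect Assumptions 1--4 of BHJ.

\begin{assumption}[Design]\label{as:design}
$E[Y_1(0)-Y_0(0)\mid D,X,Z]$ does not depend on $D$; $E[Y_0(1)-Y_0(0)\mid D=1,X,Z]=0$; and treatment affects neither $X$ nor $Z$.
\end{assumption}

\begin{assumption}[Overlap]\label{as:overlap}
For some $\varepsilon>0$ and both groups, $p>\varepsilon$, $e\le1-\varepsilon$ and $\varepsilon\le\pi\le1-\varepsilon$.
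\end{assumption}

We fix versions of $e$ and $\pi$ that obey these bounds everywhere. Overlap makes $Sm$ and $D\tau$ integrable, because
\[
\varepsilon E[S|m|]\le E[S(1-D)|m|]\le E|\Delta Y|,\qquad
\varepsilon E[D|\tau|]\le E[DS|\tau|]\le E[S|\Delta Y-m|].
\]

\subsection{The estimand}

The BGATT averages the conditional effect in group $z$ over the distribution of $W$ among all treated units:
\[
\gamma^B(z)=E\bigl[\,E[Y_1(1)-Y_1(0)\mid D=1,Z=z,W]\bigm| D=1\bigr].
\]
The contrast $\gamma^B(1)-\gamma^B(0)$ is called the DiBGATT.

\section{Identification and Decomposition}\label{sec:dec}

\subsection{Identification}

Let $\mathcal M$ be the set of distributions of $O$ that have integrable outcomes and satisfy Assumption~\ref{as:overlap} for some $\varepsilon>0$. On $\mathcal M$, define $\gamma=\gamma(P)=E[D\tau]/p$.

\begin{proposition}[Identification]\label{prop:id}
Under Assumptions~\ref{as:design} and~\ref{as:overlap}, $\gamma^B(z)=\gamma(P)$. Every distribution in $\mathcal M$ is compatible with these assumptions.
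\end{proposition}

\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

Efficiency is therefore to be judged in the model $\mathcal M$.

\subsection{Decomposition of the score}

Call functions $\tilde e(X),\tilde\pi(W),\tilde m(X),\tilde\tau(W)$ \emph{admissible} if $\tilde\pi$ and $1-\tilde e$ are bounded below by a positive constant and $S\tilde m$ and $D\tilde\tau$ are integrable. They define a bounded weight and a score,
\begin{equation}\label{eq:score}
\tilde\alpha=\frac{S\,(D-\tilde e)}{\tilde\pi\,(1-\tilde e)},\qquad
\tilde\psi=D\tilde\tau+\tilde\alpha\,(\Delta Y-\tilde m-D\tilde\tau).
\end{equation}
At the true functions \eqref{eq:nuis} we write $\alpha$ and $\psi$, and we denote the true residual by $R=\Delta Y-m-D\tau$.

\begin{proposition}[Mean of the Score]\label{prop:dec}
For every $P\in\mathcal M$ and all admissible functions,
\begin{equation}\label{eq:bias}
E[\tilde\psi]-p\gamma
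=E\!\left[\frac{D\,(\tilde\pi-\pi)(\tilde\tau-\tau)}{\tilde\pi}\right]
+E\!\left[\frac{S\,(\tilde e-e)(\tilde m-m)}{\tilde\pi\,(1-\tilde e)}\right].
\end{equation}
In particular, $E[\tilde\psi]=p\gamma$ if both propensities are correct or both regressions are correct.
\end{proposition}

\begin{proof}
Substituting $\Delta Y=m+D\tau+R$ and $D\tilde\alpha=DS/\tilde\pi$ in \eqref{eq:score} gives
\[
\tilde\psi=D\tau+\tilde\alpha R
+\frac{D\,(\tilde\pi-S)(\tilde\tau-\tau)}{\tilde\pi}
+\frac{S\,(\tilde e-D)(\tilde m-m)}{\tilde\pi\,(1-\tilde e)} .
\]
All four terms are integrable, and the first has mean $p\gamma$. The weight $\tilde\alpha$ vanishes on $\{S=0\}$, is a function of $W$ on $\{S=1,D=1\}$, and is a function of $X$ on $\{S=1,D=0\}$. By \eqref{eq:nuis},
\[
E[R\mid S=1,D=1,W]=0,\qquad E[R\mid S=1,D=0,X]=0,
\]
so the second term has mean zero. In the third term, conditioning on $(D,W)$ replaces $S$ by $\pi$. In the fourth, conditioning on $(S,X)$ replaces $D$ by $e$.
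\end{proof}

\section{Influence Function and Estimation}\label{sec:main}

\subsection{The influence function}

Set
\[
\phi_z=\frac{\psi-D\gamma}{p}
=\frac{\alpha}{p}\,(\Delta Y-m)+\frac{D(1-S/\pi)}{p}\,\tau-\frac Dp\,\gamma .
\]
Since $(D-e)/(1-e)=D-(1-D)e/(1-e)$, the first two coefficients are the weights $\omega_1$ and $\omega_2$ of BHJ, and $\phi_z$ is the function in their Theorem~1. It has mean zero by Proposition~\ref{prop:dec}.

For a bounded function $h(O)$ with $E[h]=0$, let $dP_\lambda=(1+\lambda h)\,dP$ be the usual submodel with score $h$.

\begin{theorem}[Influence Function]\label{thm:if}
Let $P\in\mathcal M$. For each such $h$, we have $P_\lambda\in\mathcal M$ when $|\lambda|$ is small, and
\[
\frac{d}{d\lambda}\gamma(P_\lambda)\Big|_{\lambda=0}=E[\phi_z h].
\]
If $E[\phi_z^2]<\infty$, then $\phi_z$ is the efficient influence function and $E[\phi_z^2]$ is the efficiency bound.
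\end{theorem}

\begin{proof}
See Appendix~\ref{app:if}.
\end{proof}

\subsection{The estimator}

\paragraph{Step 1: Nuisance functions.}
Split the indices, independently of the data, into a fixed number of folds $\mathcal I_1,\dots,\mathcal I_K$. From the observations outside $\mathcal I_k$, compute $\hat e_k,\hat\pi_k,\hat m_k,\hat\tau_k$ by any method. In particular, $\hat\tau_k$ may be the second-step regression of BHJ. Let $\hat\psi_k$ be the resulting score \eqref{eq:score}, and let $k(i)$ be the fold containing $i$.

\paragraph{Step 2: Point estimate.}
With $\hat p=n^{-1}\sum_iD_i$, the estimated influence function has sample mean zero at
\[
\hat\gamma^B(z)=\frac{1}{n\hat p}\sum_{i=1}^n\hat\psi_{k(i)}(O_i).
\]

\paragraph{Step 3: Variance.}
Set $\hat V=(n\hat p^2)^{-1}\sum_i\{\hat\psi_{k(i)}(O_i)-D_i\hat\gamma^B(z)\}^2$.

\subsection{Asymptotic Properties}

Write $Pf=\int f\,dP$ and $\|f\|=(Pf^2)^{1/2}$, holding any fitted functions fixed. The following conditions apply to each group and each fold.

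\begin{assumption}[Second Moment]\label{as:mom}
$E[\phi_z^2]<\infty$.
\end{assumption}

\begin{assumption}[Product Rates]\label{as:rate}
The norms below are finite, and
\[
r_k:=\|D(\hat\pi_k-\pi)\|\,\|D(\hat\tau_k-\tau)\|+\|S(\hat e_k-e)\|\,\|S(\hat m_k-m)\|=o_p(n^{-1/2}).
\]
\end{assumption}

\begin{assumption}[Fitted Scores]\label{as:fit}
(a) $\hat\pi_k\ge c$ and $1-\hat e_k\ge c$ for a constant $c\in(0,1)$. (b) $\|\hat\psi_k-\psi\|=o_p(1)$.
\end{assumption}

Assumption~\ref{as:mom} is Assumption~5 of BHJ, and Assumption~\ref{as:rate} is implied by their Assumption~6. Assumption~\ref{as:fit} contains the conditions imposed in their Appendix~B.\footnote{BHJ state (b) for the centered score: $\|(\hat\psi_k-D\tilde\gamma_k)/p-\phi_z\|=o_p(1)$, where $\tilde\gamma_k$ is a plug-in estimate. This gives $\|\hat\psi_k-\psi-D(\tilde\gamma_k-\gamma)\|=o_p(1)$, also when $p$ is replaced by a consistent estimate. Taking means and using \eqref{eq:cs} below, which does not rely on (b), yields $\tilde\gamma_k-\gamma=o_p(1)$. Hence their condition implies (b).}

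\begin{theorem}[Asymptotic Normality and Efficiency]\label{thm:main}
Under Assumptions~\ref{as:design}--\ref{as:fit},
\begin{equation}\label{eq:lin}
\sqrt n\,\bigl(\hat\gamma^B(z)-\gamma^B(z)\bigr)=\frac1{\sqrt n}\sum_{i=1}^n\phi_z(O_i)+o_p(1)
\ \xrightarrow{d}\ \mathcal N\bigl(0,E[\phi_z^2]\bigr).
\end{equation}
The estimator is regular and attains the semiparametric efficiency bound. Moreover, $\hat V\xrightarrow{p}E[\phi_z^2]$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}. Proposition~\ref{prop:dec} controls the mean of $\hat\psi_k-\psi$, Assumption~\ref{as:fit} controls its variance, and Theorem~\ref{thm:if} supplies the bound.
\end{proof}

Subtracting the results for the two groups shows that $\hat\gamma^B(1)-\hat\gamma^B(0)$ is asymptotically normal and efficient for the DiBGATT, with influence function $\phi_1-\phi_0$.

\section{Extension to Staggered Adoption}\label{sec:stag}

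The proofs of \eqref{eq:bias} and \eqref{eq:lin} apply to any binary $D$ and $S$ whose propensities \eqref{eq:nuis} satisfy overlap. Let $G_g$ indicate first treatment in period $g$, and let $C$ indicate never being treated. For $t\ge g$, take
\[
D=G_g,\qquad S=\mathbf 1\{Z=z\}(G_g+C),\qquad \Delta Y=Y_t-Y_{g-1}.
\]
Suppose there is no anticipation, and that cohort $g$ and the never treated have parallel trends given $(X,Z)$. The argument in Appendix~\ref{app:id} then identifies $\gamma$ as the group-time BGATT, with $W$ averaged over cohort $g$. Under the analogues of Assumptions~\ref{as:overlap}--\ref{as:fit}, expansion \eqref{eq:lin} holds for each of the finitely many triples $(g,t,z)$, so the estimators are jointly asymptotically normal. We make no efficiency claim here, since parallel trends over several periods can restrict the observed distribution.

\section{Conclusion}\label{sec:concl}

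The large-sample theory of the BGATT follows from one formula for the mean of its score. At fitted nuisance functions, the formula bounds the bias of the estimator. At nuisance functions taken from two distributions, it gives the exact change in the estimand and hence the efficiency bound. No separate derivation of the influence function is needed.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bearth, N. and M. Lechner (2024). Causal machine learning for moderation effects. arXiv:2401.08290.

Bearth, N., N. van 't Hoff and T. S. D. Johansen (2026). Group-level treatment effect heterogeneity in difference-in-differences: A balanced approach. arXiv:2606.24785.

Chang, N.-C. (2020). Double/debiased machine learning for difference-in-differences models. \emph{Econometrics Journal} 23, 177--191.

Chen, Y., E. H. Kennedy and S. Balakrishnan (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

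Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

Chernozhukov, V., W. K. Newey, R. Singh and V. Syrgkanis (2026). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887, July 2026 draft.

Kennedy, E. H. (2024). Semiparametric doubly robust targeted double machine learning: A review. In \emph{Handbook of Statistical Methods for Precision Medicine}. arXiv:2203.06469.

Kennedy, E. H., S. Balakrishnan and L. Wasserman (2023). Semiparametric counterfactual density estimation. \emph{Biometrika} 110, 875--896.

Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675.

Robins, J. M., A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

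Rotnitzky, A., E. Smucler and J. M. Robins (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika} 108, 231--238. Numbering as in arXiv:1904.03725.

Sant'Anna, P. H. C. and J. Zhao (2020). Doubly robust difference-in-differences estimators. \emph{Journal of Econometrics} 219, 101--122.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics} 14, 1139--1151.

van der Laan, M. J. (1994). Proving efficiency of NPMLE and identities. U.C. Berkeley Division of Biostatistics Working Paper 44.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\endgroup

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:id}}\label{app:id}

For treated units, $\Delta Y=\{Y_1(1)-Y_1(0)\}+\{Y_1(0)-Y_0(0)\}$. By parallel trends, the second term has conditional mean $m(X)$ given $D=1$, $S=1$ and $X$. Hence $\tau(W)=E[Y_1(1)-Y_1(0)\mid D=1,S=1,W]$, and averaging over the treated gives the first claim.

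For the second claim, take any distribution in $\mathcal M$ and let $X$ and $Z$ be unaffected by treatment. Put $Y_0(0)=Y_0(1)=Y_0$, $Y_1(1)=Y_1$ and
\[
Y_1(0)=(1-D)Y_1+D\,\{Y_0+E[\Delta Y\mid D=0,X,Z]\}.
\]
These potential outcomes are integrable, reproduce the data and satisfy Assumption~\ref{as:design}. \qed

\subsection{Proof of Theorem~\ref{thm:if}}\label{app:if}

A subscript $\lambda$ marks quantities computed under $P_\lambda$. For any event $A$ and any conditioning variables $U$, Bayes' rule gives
\[
P_\lambda(A\mid U)=\frac{P(A\mid U)+\lambda E[h\mathbf 1_A\mid U]}{1+\lambda E[h\mid U]},
\]
where both conditional expectations can be taken bounded by $\sup|h|$ everywhere. Thus, as $\lambda\to0$, we have $p_\lambda\to p$, and $e_\lambda\to e$ and $\pi_\lambda\to\pi$ uniformly. By overlap, $P_\lambda\in\mathcal M$ for small $|\lambda|$, and $\alpha_\lambda\to\alpha$ uniformly.

The functions $(e_\lambda,\pi_\lambda,m,\tau)$ are admissible under both $P$ and $P_\lambda$. Their score minus $D\gamma$ is
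\[
F_\lambda=D(\tau-\gamma)+\alpha_\lambda R .
\]
The regressions are correct under $P$, and the propensities are correct under $P_\lambda$. Applying Proposition~\ref{prop:dec} to each distribution therefore gives
\[
E[F_\lambda]=0,\qquad E[(1+\lambda h)F_\lambda]=p_\lambda\{\gamma(P_\lambda)-\gamma\}.
\]
Subtract the first equation from the second. Since $|F_\lambda-p\phi_z|\le|SR|\sup|\alpha_\lambda-\alpha|$ and $SR$ is integrable,
\[
\frac{\gamma(P_\lambda)-\gamma}{\lambda}=\frac{E[hF_\lambda]}{p_\lambda}\longrightarrow E[h\phi_z].
\]

The scores $h$ form a dense linear subspace of the mean-zero functions in $L_2(P)$. If $E[\phi_z^2]<\infty$, the gradient $\phi_z$ thus lies in their closure, which is the definition of the efficient influence function. The bound is $\sup_{h\ne0}E[\phi_zh]^2/E[h^2]=E[\phi_z^2]$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\delta_k=\hat\psi_k-\psi$ and $T_k=n^{-1/2}\sum_{i\in\mathcal I_k}\delta_k(O_i)$. On the event $\hat p>0$, whose probability tends to one, Proposition~\ref{prop:id} and the definition of the estimator give
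\begin{equation}\label{eq:exact}
\hat p\,\sqrt n\,\bigl(\hat\gamma^B(z)-\gamma^B(z)\bigr)=\frac p{\sqrt n}\sum_{i=1}^n\phi_z(O_i)+\sum_{k=1}^KT_k .
\end{equation}
The fitted functions are admissible, so Proposition~\ref{prop:dec} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:cs}
|P\delta_k|\le c^{-2}r_k=o_p(n^{-1/2}).
\end{equation}
Given the data outside $\mathcal I_k$, the at most $n$ summands of $T_k$ are independent and identically distributed. The conditional second moment of $T_k$ is therefore at most
\[
B_k=\|\delta_k\|^2+n(P\delta_k)^2=o_p(1).
\]
Hence $\Pr(|T_k|>x)\le E[\min(1,B_k/x^2)]\to0$ for every $x>0$. Because $\hat p\xrightarrow{p}p$, the central limit theorem and Slutsky's lemma turn \eqref{eq:exact} into \eqref{eq:lin}.

By Theorem~\ref{thm:if}, the limiting variance is the efficiency bound. Regularity follows from a textbook fact: if a parameter is differentiable relative to a linear set of scores, then any estimator that is asymptotically linear in the efficient influence function is regular and efficient (van der Vaart, 1998, Lemma~25.23).

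Finally, $n^{-1}\sum_{i\in\mathcal I_k}\delta_k(O_i)^2$ has conditional mean at most $\|\delta_k\|^2$, so it is $o_p(1)$ by the same Markov bound. As $\hat\gamma^B(z)$ is consistent, the values $\hat\psi_{k(i)}(O_i)-D_i\hat\gamma^B(z)$ and $p\phi_z(O_i)$ differ by $o_p(1)$ in the empirical $L_2$ norm. The law of large numbers then gives $\hat V\xrightarrow{p}E[\phi_z^2]$. \qed

\section{The role of Assumption~\ref{as:fit}}\label{app:ex}

The following examples, which the proofs do not use, show that neither part of Assumption~\ref{as:fit} can be deleted from Theorem~\ref{thm:main}. Let $D$ and $Z$ be fair coins, let $X=W$ be uniform on $[0,1]$, and let $\Delta Y$ be standard normal, all independent. Take $Y_0=0$ and no treatment effect. Then $p=e=\pi=1/2$, $m=\tau=\gamma=0$, $\psi=2S(2D-1)\Delta Y$ and $E[\phi_z^2]=8$.

\paragraph{Without part (a).}
Use the true nuisance functions, except that $\hat\pi=\hat\tau=n^{-1/8}$ on $\{W\le n^{-1/2}\}$. Then $r_k=O(n^{-5/8})$ and $\|\delta_k\|=O(n^{-1/8})$. However, \eqref{eq:bias} gives $\sqrt n\,P\delta_k\to-1/4$, so by \eqref{eq:exact} the limit distribution is $\mathcal N(-1/2,8)$.

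\paragraph{Without part (b).}
Use the true propensities, with $\hat m=-1$, $\hat m_1=0$ and $\hat\tau=\hat m_1-\hat m=1$. Every product of errors in the rate conditions is zero. The fitted score is $\psi+D-2S(1-D)$, which has mean zero and variance $7/2$. The limit distribution is therefore $\mathcal N(0,14)$, not $\mathcal N(0,8)$. The stability assumption of BHJ applies only when the fitted pseudo-outcome converges to the true one, and here the two differ by $1$ for all $n$. This example thus satisfies all of their numbered Assumptions 1--7, so their theorem must be read together with the conditions in their Appendix~B.

\end{document}
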